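# Improper Deep Kernels in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrating a neural network over its weights yields a kernel, and with it a convex learning problem. For finite threshold networks, Heinemann et al. gave a recursion for this kernel whose cost is polynomial in the width and the depth. They asked what happens with rectified linear units, max-pooling and convolution. We address all three. For fully connected networks of threshold, rectified linear or max-pooling units with Gaussian weights, we compute the normalized kernel to $b$ bits deterministically. For width $N$ and depth $M$, the running time is polynomial in $b$, $\log N$ and $\log M$. No relation between width and depth is assumed, and the guarantee is uniform over all pairs of inputs. We also show that a single convolutional filter makes the same task #P-hard.

## 1 Introduction

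A neural architecture defines a notion of similarity: two inputs are similar if a network with random weights tends to give them the same output. At infinite width, the resulting kernel is obtained by iterating a scalar map, as shown by Cho and Saul [4] and developed in [6]. At finite width, the angle between the two hidden representations is random in every layer, and the kernel is an average over all of its trajectories.

Heinemann, Livni, Eban, Elidan and Globerson [9] used the finite-width kernel for improper learning. Their main result, Theorem 3.1 of [9], evaluates it for threshold units by counting pairs of binary activation vectors. The recursion carries $N+1$ numbers per layer and, as written, takes order $MN^4$ operations. Since it relies on binary outputs and untied weights, they asked whether the kernels for rectified linear units (ReLUs), max-pooling and convolution can be evaluated or approximated.

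Much has since been learned about finite ReLU networks. The output distribution at a single input is known exactly [15, 21]. For two inputs, there are expansions in $1/N$ [8, 17], approximations for small angles [10], and a diffusion limit for activations that approach the identity as the width grows [11]. Most recently, Nica and Ortmann [14] gave a recursion for the kernel with error $O(N^{-2})$ at fixed depth. These guarantees are asymptotic and do not give arbitrary accuracy for a given network. Sampling does, but $b$ bits take order $4^b$ samples. We know of no earlier algorithm for the deep finite ReLU kernel that is polynomial in $N$, $M$ and $b$.

Here we give one that is polynomial in $\log N$, $\log M$ and $b$. For thresholds, this improves the dependence on width in [9] exponentially. It also covers ReLU, leaky ReLU and max-pooling units. We then show that weight tying is a real obstacle.

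Our approach starts from Hermite expansions, which are known to make infinite-width kernels into probability generating functions [6, 12]. This property survives at finite width, and we use it to summarize any stack of layers by a small matrix. Two summaries can be merged by linear programming with little loss of precision, which handles depth. The summary of one layer comes from a two-dimensional integral in which the number of units appears as an exponent. We prove that its integrand is well behaved on a complex region that does not shrink with $N$, which handles width.

## 2 Kernels of Finite Networks

A *unit* is a function $\sigma:\mathbb R^p\to\mathbb R$ with $\sigma(0)=0$ and $\mathbb E\sigma(u)^2>0$ for standard Gaussian $u$. It comes with finitely many rational hyperplanes through the origin, which cut $\mathbb R^p$ into open cones. We consider two types, indexed by their degree of homogeneity $\gamma$.

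- A *step unit* ($\gamma=0$) equals one of the constants $0,1,-1$ on each cone.
- A *rectifier* ($\gamma=1$) is continuous, equals a rational linear form on each cone, and satisfies $\mathbb E\|\nabla\sigma(u)\|^2\le\mathbb E\sigma(u)^2$.

The threshold $\Theta(u)=\mathbb 1(u>0)$ is a step unit. The ReLU $u_+$, leaky ReLUs with rational slope, and $|u|$ are rectifiers, with equality in the last condition. The pooling units $\max(u_1,\dots,u_p)$ and $\max(0,u_1,\dots,u_p)$ are also rectifiers. Indeed, if $\varphi$ and $\Phi$ are the Gaussian density and distribution function, integration by parts gives
$$\mathbb E\sigma^2-\mathbb E\|\nabla\sigma\|^2=p(p-1)\int_J t\,\varphi(t)^2\Phi(t)^{p-2}\,dt\ge0,$$
with $J=\mathbb R$ and $J=(0,\infty)$ respectively. Throughout, we fix a finite list of units. Constants and polynomial bounds depend only on this list.

A network has hidden widths $N_1,\dots,N_M\le N$, where $N\ge2$, and units $\sigma_1,\dots,\sigma_M$ of a common type $\gamma$. It computes
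$$z_0=x,\qquad z_{n,i}=\sigma_n(W_{n,i}z_{n-1})\quad(1\le i\le N_n),\qquad f(x)=w^\top z_M,$$
where all entries of $w$ and of the matrices $W_{n,i}$ are independent standard Gaussians. Its kernel is
$$K(x,x')=\mathbb E f(x)f(x')=\mathbb E\langle z_M,z_M'\rangle .$$
A threshold unit sees only the direction of its weight vector, so in that case $K$ is the kernel of [9] up to a constant factor. Our convention $\Theta(0)=0$ matches their recursion, which sums only over nonzero activation vectors. Since $K$ is proportional to $N_M$, we take $N_M=1$.

As in [9, 10], we follow the angle between the two representations. Consider a layer of width $\bar N$ with unit $\sigma$. Let $(u_i,u_i')$, $i\le \bar N$, be independent jointly Gaussian pairs of standard Gaussian vectors with $\mathbb E u_iu_i'^\top=\rho I$. Put
$$z_i=\sigma(u_i),\qquad z_i'=\sigma(u_i'),\qquad A=\|z\|^2,\qquad B=\|z'\|^2 .$$
The *layer operator* acts on bounded measurable functions on $[-1,1]$ by
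$$Tg(\rho)=\frac1Z\,\mathbb E\left[(AB)^{\gamma/2}g(\cos(z,z'));\ AB>0\right],\qquad Z=\mathbb E[A^\gamma;\ A>0]. \tag{1}$$
Here $Z=\bar N\,\mathbb E\sigma^2$ for rectifiers and $Z=1-(1-\mathbb E\sigma^2)^{\bar N}$ for step units. In both cases $Z\ge\mathbb E\sigma^2$.

Let $T_n,Z_n$ belong to layer $n$. By homogeneity,
$$\mathbb E\left[(\|z_n\|\|z_n'\|)^\gamma g(\cos(z_n,z_n'))\,\middle|\,z_{n-1},z_{n-1}'\right]=Z_n(\|z_{n-1}\|\|z_{n-1}'\|)^\gamma\, T_ng(\cos(z_{n-1},z'_{n-1})),$$
where a product is read as zero if either of its vectors vanishes. Write $e_k(t)=t^k$. Because $N_M=1$, the product on the left equals $z_Mz_M'$ when $n=M$ and $g=e_1$. Hence, for nonzero inputs,
$$K(x,x')=Z_1\cdots Z_M\,(\|x\|\|x'\|)^\gamma\,\kappa(\cos(x,x')),\qquad \kappa=T_1\cdots T_Me_1. \tag{2}$$
Since $\kappa(1)=1$, the function $\kappa$ gives the normalized kernel $K(x,x')/\sqrt{K(x,x)K(x',x')}$. The next two sections show how to compute it.

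## 3 A Fast Recursion for Deep Networks

A *run* is a sequence of consecutive layers with the same width and unit. An architecture is specified by listing its $R$ runs, with lengths and widths in binary. Always $R\le M$, and $R=O(1)$ when the width and unit do not vary.

A *block* is a product of consecutive layer operators. For a signed measure $\mu$ on $[-1,1]$, write $\mu(g)=\int g\,d\mu$ and let $|\mu|$ be its total variation norm. We measure errors by
$$\|\mu\|_\omega=\sup_{k\ge0}\frac{|\mu(e_k)|}{\omega(k)},\qquad \omega(k)=(1+k)^{1/4}.$$

**Theorem 3.1.** *There is a deterministic algorithm that, given an architecture as above and an integer $b\ge1$, uses*
$$R\cdot\mathrm{poly}(b,\log N,\log M)$$
*bit operations and returns a piecewise polynomial $\tilde\kappa$ with rational coefficients such that*
$$\sup_{-1\le\rho\le1}|\tilde\kappa(\rho)-\kappa(\rho)|\le2^{-b}.$$
*The function $\tilde\kappa$ has $O(b+\log N)$ pieces, each of degree $O(b)$.*

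The computation is done once per architecture. After that, a kernel entry costs one cosine, a table lookup and $O(b)$ arithmetic operations.

*Proof.* We use four lemmas, proved below. By Lemma 3.2, every block $T$ has the form $Tg(\rho)=\nu_\rho(g)$, where $\nu_\rho$ is a nonnegative measure of mass at most one. Moreover,
$$Te_k=\sum_{j\ge0}a_{kj}e_j,\qquad a_{kj}\ge0,\qquad\sum_ja_{kj}=1,\qquad\sum_ja_{kj}\omega(j)\le\Lambda\omega(k), \tag{3}$$
where $\Lambda=O(N)$ does not depend on the length of the block.

Fix a working precision $\epsilon=2^{-\beta}$. Lemma 3.3 provides a grid $\mathcal G\subset(-1,1)$ and a set of degrees $\mathcal K$, both of size $O(\beta^3)$. A *$\delta$-sketch* of $T$ is a family $(\mu_\rho)_{\rho\in\mathcal G}$ of signed measures on $\mathcal G$ with
$$|\mu_\rho|\le2,\qquad\|\mu_\rho-\nu_\rho\|_\omega\le\delta .$$
Suppose we know $Te_k(\rho)$ to within $\delta\omega(k)$ for all $\rho\in\mathcal G$ and $k\in\mathcal K$. Then Lemma 3.3 produces an $O(\delta+\epsilon)$-sketch of $T$ in time $\mathrm{poly}(\beta)$. For a single layer, Lemma 4.1 computes these numbers to within $\epsilon$ in time $\mathrm{poly}(\beta,\log N)$. This gives an $O(\epsilon)$-sketch of any one layer.

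Next, let $\mu,\mu'$ be $\delta$-sketches of adjacent blocks $T,T'$, with $\delta\ge\epsilon$. For $\rho\in\mathcal G$ define
$$m_k=\sum_{t\in\mathcal G}\mu_\rho(\{t\})\,\mu_t'(e_k).$$
Then
$$m_k-TT'e_k(\rho)=\sum_{t\in\mathcal G}\mu_\rho(\{t\})\left[\mu'_t(e_k)-T'e_k(t)\right]+(\mu_\rho-\nu_\rho)(T'e_k). \tag{4}$$
The first term is at most $2\delta\omega(k)$ in absolute value. By (3) for $T'$, the second is at most $\Lambda\delta\omega(k)$. We compute $m_k$ to within $\epsilon$ for $k\in\mathcal K$, evaluating powers by repeated squaring with $O(\beta)$ bits. Lemma 3.3 then gives an $O(N\delta)$-sketch of $TT'$. It also restores the bound $|\mu_\rho|\le2$, so this merge can be repeated.

A run is sketched with $O(\log 2M)$ merges, by repeated squaring. The runs are then merged along a balanced binary tree. In all there are $O(R\log 2M)$ merges, nested to depth $O(\log 2M)$. The final sketch of $T_1\cdots T_M$ therefore has error $N^{O(\log 2M)}\epsilon$.

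To evaluate $\kappa$ at an arbitrary rational $\rho$, apply Lemma 3.3 to the point mass at $\rho$. Then use (4) with $k=1$, with $T$ the identity, and with $T'=T_1\cdots T_M$. This gives $\kappa(\rho)$ to $b'$ bits for some $\beta=b'+O(\log N\log 2M)$.

It remains to interpolate. If $t,t'$ have the same sign, then
$$|t^j-t'^j|\le\min(1,j|t-t'|)\le\omega(j)|t-t'|^{1/4}. \tag{5}$$
By (3), it follows that $|\kappa(t)-\kappa(t')|\le2\Lambda|t-t'|^{1/4}$. So constant approximations suffice on two end intervals of length $2^{-\ell}$, for some $\ell=O(b+\log N)$. The rest of $[-1,1]$ is covered by the intervals
$$\pm[1-2^{-j},\,1-2^{-j-1}] \tag{6}$$
with $0\le j<\ell$. By (3), $\kappa$ is analytic and bounded by one in the unit disc. Split each interval (6) into eight equal pieces. On each piece, Lemma 3.4 gives the required polynomial from $O(b)$ values computed to $b'=O(b)$ bits. □

We now supply the lemmas, starting with the structure of a block. We use two standard facts about Hermite expansions [16, Ch. 11]. Let $F_j$ be the degree $j$ component of a square-integrable, possibly vector-valued, function $F$ of a standard Gaussian vector. For a pair $u,u'$ with correlation $\rho$,
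$$\mathbb E\langle F(u),F(u')\rangle=\sum_j\rho^j\,\mathbb E\|F_j\|^2 .$$
If $F$ is Lipschitz, then also $\mathbb E\|\nabla F\|^2=\sum_j j\,\mathbb E\|F_j\|^2$.

**Lemma 3.2.** *Every block is given by nonnegative measures $\nu_\rho$ of mass at most one, and satisfies (3) on $[-1,1]$ with $\Lambda=O(N)$.*

*Proof.* For one layer, the mass bound is Cauchy–Schwarz in (1). Define
$$F(u_1,\dots,u_{\bar N})=Z^{-1/2}\|z\|^\gamma(z/\|z\|)^{\otimes k},$$
with $F=0$ when $z=0$. Then $\mathbb E\|F\|^2=1$ and $Te_k(\rho)=\mathbb E\langle F(u),F(u')\rangle$. So the $a_{kj}$ are nonnegative and sum to one. These properties are preserved under products. Only the last inequality in (3) remains.

*Step units.* Write the block as $T=T''T'$, where $T''$ is its first layer. The function $T'e_k$ is bounded by one and equals one at $1$. With $z,z'$ as in (1) for $T''$, this gives
$$1-Te_k(\rho)\le2\Pr[z\ne z']/Z=O\big(N\sqrt{1-\rho}\big),$$
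because each hyperplane separates $u_i$ from $u_i'$ with probability $\arccos(\rho)/\pi$. Taking $\rho=1-1/m$ yields $\sum_{j\ge m}a_{kj}=O(N/\sqrt m)$. Summing over dyadic ranges of $j$ gives $\sum_ja_{kj}\omega(j)=O(N)$.

*Rectifiers.* The two Hermite identities and $1-\rho^j\le j(1-\rho)$ give
$$\tfrac12\mathbb E(\sigma(u)-\sigma(u'))^2\le(1-\rho)\mathbb E\|\nabla\sigma\|^2\le(1-\rho)\mathbb E\sigma^2 .$$
Suppose $1-g(t)\le\lambda(1-t)$ on $[-1,1]$, with $\lambda\ge1$. For one layer we then have
$$1-Tg(\rho)=\frac1Z\mathbb E\left[\tfrac12(\sqrt A-\sqrt B)^2+\sqrt{AB}\,\big(1-g(\cos(z,z'))\big)\right]\le\frac{\lambda}{2Z}\mathbb E\|z-z'\|^2\le\lambda(1-\rho).$$
The function $e_k$ satisfies the hypothesis with $\lambda=k+1$, and hence so does its image under any block. Letting $\rho\to1$ gives $\sum_jja_{kj}\le k+1$. By Jensen's inequality, $\sum_ja_{kj}\omega(j)\le(k+2)^{1/4}\le2\omega(k)$. □

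The next lemma recovers a measure from a few of its moments. It combines dyadic polynomial approximation, as in fast Laplace transforms [18], with the classical use of oversampled grids as norming sets [7].

**Lemma 3.3.** *Let $\epsilon=2^{-\beta}$ for an integer $\beta\ge1$. There are explicit sets $\mathcal G\subset(-1,1)\cap\mathbb Q$ and $\mathcal K\subset\mathbb Z_{\ge0}$, each with $O(\beta^3)$ elements of $O(\beta)$ bits, with the following property. Suppose we are given rationals $m_k$ such that*
$$|m_k-\nu(e_k)|\le\delta\omega(k)\qquad(k\in\mathcal K)$$
*for an unknown nonnegative measure $\nu$ on $[-1,1]$ of mass at most one. Then we can find in polynomial time a signed measure $\mu$ on $\mathcal G$, with $O(\beta)$-bit weights, such that $|\mu|\le2$ and $\|\mu-\nu\|_\omega=O(\delta+\epsilon)$.*

*Proof.* Let $D$ be the least power of two with $D\ge\beta$. The *grid* of an interval $I$ consists of $2D^2+1$ equally spaced points, including the endpoints. For a polynomial $P$ of degree less than $D$, Markov's inequality states that $\max_I|P'|\le2D^2\max_I|P|/|I|$. Every point of $I$ is within $|I|/(4D^2)$ of the grid, so
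$$\max_I|P|\le2\max_{\rm grid}|P|. \tag{7}$$
Suppose also that a function is analytic and bounded by one in the disc of radius $3|I|/2$ about the midpoint of $I$. Then its Taylor polynomial of degree less than $D$ has error at most $\sum_{n\ge D}3^{-n}\le\epsilon$ on $I$.

*The set $\mathcal G$.* Take the union of the grids of the intervals (6) with $0\le j<4\beta$. We claim that some $\mu^*$ on $\mathcal G$ has
$$|\mu^*|\le2,\qquad\|\mu^*-\nu\|_\omega\le4\epsilon. \tag{8}$$
First move the mass of $\nu$ beyond $\pm(1-\epsilon^4)$ to these two points. By (5), this costs at most $\epsilon$. Split the resulting measure into nonnegative parts $\nu_I$ carried by the intervals. By (7) and Hahn–Banach, there is a signed measure on the grid of $I$, of norm at most $2|\nu_I|$, that agrees with $\nu_I$ on polynomials of degree less than $D$. The Taylor estimate applies to every $e_k$, since the relevant discs lie in the unit disc. So the two measures differ on $e_k$ by at most $3\epsilon|\nu_I|$. Summing over $I$ proves (8).

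*The set $\mathcal K$.* Take all $2m+i$ with $i\in\{0,1\}$, where either $m\le2D^2$, or $m$ is in the grid of an interval $[2^j,2^{j+1}]$ with $2D^2\le2^j\le\epsilon^{-4}$. These grid points are integers. We claim that every signed measure $\xi$ satisfies
$$\|\xi\|_\omega\le3\max_{k\in\mathcal K}\frac{|\xi(e_k)|}{\omega(k)}+3\epsilon|\xi|. \tag{9}$$
Consider $k=2m+i$. If $m\le2D^2$ then $k\in\mathcal K$, and if $m>\epsilon^{-4}$ then $\omega(k)\ge1/\epsilon$. Otherwise $m$ lies in one of the intervals $[2^j,2^{j+1}]$ above. The function
$$h(\zeta)=\int_{t\ne0}t^i|t|^{2\zeta}\,d\xi(t)$$
is analytic and bounded by $|\xi|$ for $\Re\zeta>0$. The Taylor estimate and (7) give $|h(m)|\le2\max_{\rm grid}|h|+3\epsilon|\xi|$. Over the interval, $\omega(2m+i)$ varies by a factor of at most $2^{1/4}$. This proves (9).

*The algorithm.* Over signed measures on $\mathcal G$, solve the linear program
$$\min_{|\mu|\le2}\ \max_{k\in\mathcal K}\frac{|\mu(e_k)-m_k|}{\omega(k)} .$$
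Before solving, round the data $t^k/\omega(k)$ and $m_k/\omega(k)$ to within $\epsilon$. Afterwards, round the weights towards zero, to multiples of $\epsilon/\#\mathcal G$. This takes polynomial time, and the roundings change the objective by $O(\epsilon)$. By (8), the output has objective at most $\delta+O(\epsilon)$. Therefore $|(\mu-\nu)(e_k)|\le(2\delta+O(\epsilon))\omega(k)$ for $k\in\mathcal K$. Now apply (9) to $\xi=\mu-\nu$, which has $|\xi|\le3$. □

We also record a standard interpolation estimate in the form we need.

**Lemma 3.4.** *Fix a dimension $n$. Let $h$ be analytic and bounded by $h_{\max}$ on a polydisc $\{|y_i-a_i|<r_i\}$ with real center. On a real box contained in $\{|y_i-a_i|\le2^{-n-2}r_i\}$, interpolate $h$ at $D^n$ equally spaced nodes, with degree less than $D$ in each variable. If the values used have error at most $\eta$, the error on the box is $O(2^{-D}h_{\max}+2^{nD}\eta)$.*

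*Proof.* By Cauchy's estimates, truncating the Taylor series to these degrees costs $O(2^{-(n+2)D}h_{\max})$. In one variable, the $i$th Lagrange basis polynomial is bounded on the interval by $\binom{D-1}{i}$. So the interpolation operator has norm at most $2^{nD}$, and it reproduces the truncated series. □

## 4 The Moments of a Wide Layer

We still have to compute the numbers from which the recursion starts. The required degrees $k$ are exponentially large in the working precision, so the cost must be polylogarithmic in $k$ as well as in the width. In this section, $N\ge1$ denotes the width of a single layer.

**Lemma 4.1.** *For a layer operator $T$, an integer $k\ge0$ and a rational $\rho\in(-1,1)$, the number $m_k=Te_k(\rho)$ can be computed to within $2^{-\beta}$ in time polynomial in $\beta$ and the bit lengths of $N$, $k$ and $\rho$.*

The proof occupies the rest of the section. Call a quantity *feasible* if it can be computed to within $2^{-\beta}$ in time polynomial in $\beta$ and the bit lengths of its rational parameters. For $a\in(0,\infty)^n$, put
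$$U_c(a)=\{y\in\mathbb C^n:|y_i/a_i-1|<c\text{ for all }i\}.$$
We will use the following quadrature rule.

**(Q)** Fix $n$ and $c>0$. Suppose $h$ has feasible values and, for each $a\in[2^{-\ell},2^\ell]^n$, extends analytically to $U_c(a)$ with bound $h_{\max}$. If $\ell$ and $\log h_{\max}$ are polynomially bounded, then the integral of $h$ over this cube is feasible.

To see this, cut each dyadic interval into a large constant number of equal parts. This gives $O(\ell^n)$ boxes to which Lemma 3.4 applies, and we integrate the interpolants exactly.

### 4.1 One Unit

Let $X=\sigma(u)$ and $X'=\sigma(u')$, where $u,u'$ have correlation $\rho$. For $s,s'>0$ and rational $r\in(-1,1)$, define
$$Q=s^2X^2+s'^2X'^2-2rss'XX',\qquad\phi_{ij}=\mathbb E\left[X^{2i}X'^{2j}e^{-Q}\right]\quad(i,j\in\{0,1\}).$$
The exponent is a sum of two nonnegative terms:
$$Q=(s|X|-s'|X'|)^2+2\big(1-r\,\mathrm{sgn}(XX')\big)ss'|X||X'|. \tag{10}$$
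The density of $(u,u')$ is $(2\pi\sqrt{1-\rho^2})^{-p}e^{-V}$, where
$$V=\sum_{l=1}^p\left[\frac{(u_l+u_l')^2}{4(1+\rho)}+\frac{(u_l-u_l')^2}{4(1-\rho)}\right]\ge\frac{\|u\|^2+\|u'\|^2}{4}.$$

Partition $\mathbb R^{2p}$, up to a null set, into rational simplicial cones on which $X$ and $X'$ are linear or constant, and on which $X$, $X'$ and all $u_l\pm u_l'$ have constant sign. This partition depends only on $\sigma$. On each cone, use coordinates $y\in(0,\infty)^{2p}$ with respect to integer generators. Then $|X|$, $|X'|$ and $V$ are polynomials in $y$ with nonnegative coefficients. For complex arguments, these symbols will denote those polynomials.

*The values $\phi_{ij}$ are feasible.* Given rational $s,s'$, subdivide the cones so that $s|X|-s'|X'|$ also has constant sign. The dimension is fixed, so this gives $O(1)$ simplicial cones with integer generators of polynomial bit length. On each of them, $V+Q$ has degree at most two and nonnegative coefficients, by (10). On $U_{1/2}(y)$ every coordinate has argument less than $\pi/6$ in absolute value, so $\Re(V+Q)\ge0$ there.

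For positive real $y$ we have $V\ge\|y\|^2/4$, since the coefficients of $V$ are nonnegative and each generator has length at least one. We may therefore truncate to $[2^{-\ell},2^\ell]^{2p}$ with polynomial $\ell$, and apply (Q). The same argument shows that $\mathbb E\sigma^2$, and hence $Z$, is feasible.

*Analytic continuation.* We will raise $\phi_{00}$ to the power $N$, so we need the bound $|\phi_{00}|\le1$ for complex arguments. Return to the original partition. On each cone, $s|X|-s'|X'|$ equals $\sum_lc_l(s,s')y_l$ for a rectifier, and $c_0(s,s')$ for a step unit. Here the $c_l$ are rational linear forms. The zero lines of all the nonzero forms cut the quadrant $s,s'>0$ into $O(1)$ sectors. On a sector, use coordinates $a\in(0,\infty)^2$ with respect to its two integer generators.

**Lemma 4.2.** *There is a constant $c>0$, independent of $\rho$ and $r$, with the following property. In each sector and for each $a^0\in(0,\infty)^2$, the functions $\phi_{ij}$ extend analytically to $U_c(a^0)$, where $|\phi_{ij}|=O(1)$ and $|\phi_{00}|\le1$.*

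*Proof.* As linear forms in $a$, both $s$ and $s'$ have nonnegative coefficients. So does each $c_l$, up to an overall sign. For a rectifier and real $a$, change variables on each cone by
$$y_l=v_l\,c_l(a^0)/c_l(a).$$
Put $y_l=v_l$ if $c_l\equiv0$, and also in the case of a step unit. This substitution preserves the positive orthant. For a rectifier, it makes the first term of (10) independent of $a$.

Now fix $v$ and let $a$ range over $U_c(a^0)$, for small $c$. Each of $s,s',c_l,y_l$ equals its value at $a^0$ times $1+O(c)$. A polynomial of bounded degree with nonnegative coefficients, in quantities that are positive at $a^0$, inherits this property regardless of the size of its coefficients. The property thus holds for $|X|$, $|X'|$, $V$, the Jacobian of the substitution, and both terms of (10).

Mark values at $a^0$ by a superscript $0$. For a small enough constant $c$,
$$|V-V^0|\le V^0/2,\qquad|Q-Q^0|\le Q^0/2 .$$
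It follows that
$$|e^{-V}|\le e^{-V^0/2},\qquad|e^{-Q}|\le1,\qquad|1-e^{-Q}|\le2\min(1,Q^0).$$
By domination, the integrals over $v$ for $\phi_{ij}$ and for $1-\phi_{00}=\mathbb E[1-e^{-Q}]$ are analytic on $U_c(a^0)$. Rescaling $v$ by $\sqrt2$ turns $e^{-V^0/2}$ into $e^{-V^0}$, and multiplies $Q^0$, $X^2$ and $X'^2$ by at most two. Hence $|\phi_{ij}|=O(\mathbb E X^{2i}X'^{2j})=O(1)$, and for a constant $C$,
$$|1-\phi_{00}(a)|\le C\,\mathbb E\min(1,Q^0)\le2C\,(1-\phi_{00}(a^0)).$$
Divide $c$ by $2C+1$. On the smaller polydisc, the Schwarz lemma gives
$$|\phi_{00}(a)-\phi_{00}(a^0)|\le1-\phi_{00}(a^0).$$
Since $0\le\phi_{00}(a^0)\le1$, we conclude that $|\phi_{00}(a)|\le1$. □

### 4.2 From One Unit to a Layer

We decouple the units by a Laplace transform, a familiar device for negative moments [5]. By independence,
$$\Psi(s,s'):=\mathbb E\left[AB\,e^{-s^2A-s'^2B+2rss'\langle z,z'\rangle}\right]=N\phi_{11}\phi_{00}^{N-1}+N(N-1)\phi_{10}\phi_{01}\phi_{00}^{N-2},$$
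where the last term is absent if $N=1$. Values of $\Psi$ are feasible, using repeated squaring with $O(\log N)$ extra bits. By Lemma 4.2, $|\Psi|=O(N^2)$ on each $U_c(a^0)$. Define
$$G(r)=\frac1Z\int_0^\infty\!\!\int_0^\infty(ss')^{1-\gamma}\,\Psi(s,s')\,ds\,ds'. \tag{11}$$

*The values $G(r)$ are feasible.* With $\lambda=1-|r|$, we have
$$0\le\Psi\le\mathbb E\big[AB\,e^{-\lambda(s^2A+s'^2B)}\big].$$
Consider the part of the double integral with $s>s_0$. If $\gamma=1$, the inequality $Ae^{-\lambda s^2A}\le1/(\lambda s^2)$ bounds it by $O(\sqrt N\lambda^{-3/2}/s_0)$. If $\gamma=0$, it is at most $e^{-\lambda s_0^2}/(4\lambda^2)$, because $A\ge1$ whenever $A\ne0$. The same bounds hold for $s'>s_0$. So we may discard any part of the domain outside $[0,s_0]^2$, for some $s_0$ of polynomial bit length.

Within this square, the integrand is $O(N^2s_0^2)$, and the points with a sector coordinate below $2^{-\ell}$ have area $O(s_0 2^{-\ell})$. We may thus restrict each sector to $a\in[2^{-\ell},2^\ell]^2$, with polynomial $\ell$, and apply (Q).

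*The function $G$ encodes the moments.* Exchange the expectation and the integral in (11). On the event $AB>0$, rescale $s$ by $\sqrt A$ and $s'$ by $\sqrt B$, and expand in $r$. The expansion converges absolutely for $|r|<1$, and gives
$$G(r)=\sum_{k\ge0}d_km_kr^k,\qquad d_k=\frac{2^k}{4\,k!}\,\Gamma\!\left(\frac{k+2-\gamma}{2}\right)^2=O(k+1).$$
In particular, $G$ is analytic in the unit disc and is $O((1-|r|)^{-2})$. By Lemma 3.4, we can approximate it on $[-|r|,|r|]$ by a piecewise polynomial, to any required precision, in polynomial time. Integrals of $t^j/\sqrt{1-t^2}$ over rational intervals are elementary. Therefore
$$H(r)=\int_0^1(rt)^\gamma\,G(rt)\,\frac{dt}{\sqrt{1-t^2}}$$
is feasible. The beta integral and the duplication formula give
$$d_k\int_0^1\frac{t^{k+\gamma}\,dt}{\sqrt{1-t^2}}=\begin{cases}\pi/8&\gamma=0,\\[2pt] \pi/(4(k+1))&\gamma=1.\end{cases}$$
Consequently, the function
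$$S(r)=\sum_km_kr^k=\int\frac{d\nu_\rho(t)}{1-rt}$$
equals $8H/\pi$ if $\gamma=0$, and $4H'/\pi$ if $\gamma=1$.

Derivatives of $H$ can be obtained by finite differences. The $j$th difference quotient with step $\eta$ approximates $H^{(j)}(r)$ to within $j\eta\max|H^{(j+1)}|$, and amplifies evaluation errors by at most $(2/\eta)^j$. For $j\eta\le(1-|r|)/2$, Cauchy's estimate bounds the maximum by $(j+1)!\,(C/(1-|r|))^{j+2}$. A step of polynomial bit length therefore suffices. We conclude that
$$\frac{S^{(j)}(r)}{j!}=\int\frac{t^j}{(1-rt)^{j+1}}\,d\nu_\rho(t) \tag{12}$$
is feasible, with running time also polynomial in $j$.

### 4.3 High Moments

Taking $r=0$ in (12) gives $m_0$ and $m_1$. For larger $k$, we approximate $t^k$ by a rational function of low degree with two real poles. Approximations of this kind are known for the exponential [19], and with unrestricted poles for monomials [13]. We give a direct construction.

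Write $k=2m+i$ with $m\ge1$ and $i\in\{0,1\}$. Given an integer $D$, choose a rational $r\in(0,1)$ of $O(\log(2mD))$ bits such that $\tau=m(r^{-2}-1)$ lies in $[D/48,D/24]$. For $t\in[-1,1]$, put
$$q=m(1-t^2),\qquad\theta=\frac{\tau}{\tau+q}=\frac{1-r^2}{1-r^2t^2},\qquad\chi=\sum_{l=D}^{2D}\binom{2D}{l}\theta^l(1-\theta)^{2D-l}.$$
Then $0\le\chi\le1$, $\chi\le(4\tau/q)^D$ and $1-\chi\le(4q/\tau)^D$.

Let $P(q)$ be the Taylor polynomial at zero, of degree less than $D$, of $F(q)=(1-q/m)^m=t^{2m}$. On $[0,m]$ we have $0\le F\le e^{-q}$ and $|F-P|\le q^D/D!$. Hence
$$|F-\chi P|\le(1-\chi)F+\chi|F-P|\le\min\{1,(4q/\tau)^D\}\,e^{-q}+\frac{(4\tau)^D}{D!}.$$
The first term is at most $2^{-D}$ when $q\le\tau/8$, and at most $e^{-D/384}$ otherwise. The second is at most $(e/6)^D$. So for a suitable $D=O(\beta)$, the function $t^i\chi P$ is within $2^{-\beta-1}$ of $t^k$ on $[-1,1]$.

Now $\theta^D$ divides $\chi$, and $q=\tau(1-\theta)/\theta$. Thus $\chi P$ is a polynomial in $\theta$ of degree at most $2D$, with no constant term. As a function of $t$, it follows that $t^i\chi P$ vanishes at infinity and has poles only at $\pm1/r$, of order at most $2D$. By partial fractions, it is a linear combination of the functions
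$$t^j(1\mp rt)^{-j-1},\qquad0\le j<2D.$$
The coefficients are rationals of polynomial bit length, found exactly by linear algebra. Integrating against $\nu_\rho$ and using (12) at $\pm r$ gives $m_k$ to within $2^{-\beta}$. This proves Lemma 4.1. □

## 5 Hardness for Convolutional Networks

We now tie the weights. Let the input be a list of rational patches $x=(x_1,\dots,x_P)$, and let the first layer apply one standard Gaussian filter $w$, so that $z_i=\sigma(w^\top x_i)$. Follow this with a single fully connected hidden unit and a linear output, as before. The patch dimension is part of the input.

We use the theorem of Brightwell and Winkler [3] that counting the linear extensions of a finite partial order is #P-complete. The encoding is a Gaussian form of the usual relation between linear extensions and volume [3, 20].

**Theorem 5.1.** *Let $\sigma$ be the threshold or the ReLU. Given $x,x'$ and $b$ in unary, computing $K(x,x')$ for this network to within $2^{-b}$ is #P-hard under polynomial-time Turing reductions. The same holds for the normalized kernel.*

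*Proof.* Let $\prec$ be a partial order on $\{1,\dots,n\}$ with at least one relation. Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb R^{n+2}$. The input $x^\eta$ has a patch $\mathbf e_i-\mathbf e_j$ for each $i\prec j$, followed by the patches $\eta\mathbf e_{n+1}$ and $0$. The input $x'$ has last patch $\mathbf e_{n+2}$ and all other patches zero. The two activation vectors are then independent and have disjoint supports. Put
$$Y=\sum_{i\prec j}(w_i-w_j)_+^2,\qquad q=\Pr[Y=0].$$
All orderings of $w_1,\dots,w_n$ are equally likely, so $n!\,q$ is the number of linear extensions.

For the threshold,
$$K(x^0,x')=\frac{1-q}{8},\qquad K(x^0,x^0)=\frac{1-q}{2},\qquad K(x',x')=\frac14 .$$
The normalized kernel is $\sqrt{(1-q)/8}$. Either version, known to $O(n\log n)$ bits, determines $n!\,q$.

For the ReLU, orthogonal $z,z'$ and a standard Gaussian $v$ satisfy $\mathbb E(v^\top z)_+(v^\top z')_+=\|z\|\|z'\|/(2\pi)$. With $\xi=(w_{n+1})_+$, this gives
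$$K(x^\eta,x')=(2\pi)^{-3/2}\,\mathbb E\sqrt{Y+\eta^2\xi^2}.$$
Consider $\Delta=(\sqrt{Y+\eta^2\xi^2}-\sqrt Y)/\eta\in[0,\xi]$. It equals $\xi$ when $Y=0$, and is at most $\sqrt\eta\,\xi^2/2$ when $Y\ge\eta$. The remaining event requires $0<w_i-w_j<\sqrt\eta$ for some pair, so it has probability at most $n^2\sqrt\eta$. Since $\xi$ is independent of $Y$ and has mean $(2\pi)^{-1/2}$,
$$(2\pi)^2\,\frac{K(x^\eta,x')-K(x^0,x')}{\eta}=q+O(n^2\sqrt\eta).$$
Choose a rational $\eta$ of $O(n\log n)$ bits that makes the error less than $1/(4\,n!)$. Two kernel values to $O(n\log n)$ bits then determine $n!\,q$. Finally, $K(x,x)=\frac14\sum_i\|x_i\|^2$ is explicit, so the normalized kernel determines $K$. □

## 6 Discussion

We have shown that the kernel of a finite fully connected network can be computed in time polynomial in the length of the architecture's description and the number of bits requested. Of the three extensions raised in [9], ReLUs and max-pooling over untied units retain this property. Convolution does not, unless every #P function is computable in polynomial time.

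Our result is an algorithm of arbitrary precision, and we do not claim an elementary closed form for the ReLU kernel. This suffices for kernel learning. On $m$ examples, the computed normalized Gram matrix has spectral error at most $m2^{-b}$, and adding $m2^{-b}I$ makes it positive semidefinite. We have not optimized the polynomial in Theorem 3.1 or implemented the method. The sample complexity bounds of [9] are unaffected.

Several questions remain. As in [9], our networks have no biases. With biases, the recursion must track two norms in addition to the angle. For rectifiers we also use the Gaussian law of the weights, and the pooling size is treated as a constant. Finally, Theorem 5.1 concerns high precision and filters of growing dimension. It leaves open the complexity of the kernel for deep convolutional networks with small filters and few channels.

Our treatment of the one-unit integrals, which subdivides until all coefficients are nonnegative, is close in spirit to sector decomposition for Feynman integrals [2]. It may also be useful for the finite convolutional kernels studied in [1], when the number of spatial positions is bounded.
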